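# How many percentiles make a smooth neighborhood?

Claude

*Autonomous unpublished manuscript*

## Abstract

Smooth neighborhood recommender systems pool the ratings of users and items whose covariates are close. In the benchmark application of Dai et al. (2019), the covariates are five percentiles of each user's and each item's own ratings, and the fitted rank is five. We ask how many percentiles are needed for such a neighborhood to collect users of similar taste. Consider a latent factor model of rank $K\ge3$ with $s$ ratings per user, symmetric percentile levels, and tastes that fill a wide spherical shell. With $K$ percentiles, prediction from a user's percentiles is inconsistent for every population, for a topological reason. For almost every population, the optimal squared error is $s^{-1/2}$ with $K+1$ percentiles and $s^{-1}$ with $K+2$, up to logarithmic factors. The smoothness assumption behind the method always fails with fewer than $2K-1$ percentiles and almost always holds with $2K+1$. We show that the smooth neighborhood estimator attains these rates on sparse observation patterns, which need not be connected. Finally, a second pass over the ratings removes the obstruction. With one percentile and comparable numbers of users and items, it attains the optimal order of error on every observation pattern, in linear time.

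**Keywords:** Borsuk–Ulam theorem, Identifiability, Kernel smoothing, Latent factor model, Matrix completion, Quantiles.

## 1. Introduction

A neighborhood recommender must decide which users resemble one another. This is hardest when ratings are sparse, because two users then rarely rate a common item. Dai et al. (2019) measure resemblance through covariates and networks, average the ratings over the resulting neighborhoods, and factorize the averaged matrix. Their theory assumes that preferences are smooth in the covariates. In their analysis of the *Last.fm* data, the continuous covariates are the 5%, 25%, 50%, 75% and 95% quantiles of the ratings themselves.

These covariates need no side information and no common items. However, they record how much a user likes things without recording which things. Whether preferences are smooth in them is determined by the model, and it is the question studied here.

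Several lines of work are related. Nearest neighbor methods compare users on common items (Li et al., 2020; Sadhukhan et al., 2024) or along paths of observed ratings (Borgs et al., 2017). Li et al. (2020) suggest comparing rating distributions when there is no overlap. Guarantees for such marginal summaries are available for a scalar latent variable under monotonicity (Chan and Airoldi, 2014; Shah and Song, 2018). In unlabeled sensing, $2K$ noiseless measurements from a known generic design determine a vector in $\mathbb R^K$ (Unnikrishnan et al., 2018). Unlinked regression asks when the entire distribution of a projection determines its direction (Balabdaoui et al., 2025).

The closest mathematical ideas come from the reconstruction of dynamical systems. A generic map embeds a $K$-dimensional set in $\mathbb R^{2K+1}$ (Sauer et al., 1991). Schroer et al. (1998) conjectured that $d>K$ coordinates suffice for prediction, with self-intersections affecting a fraction $\delta^{d-K}$ of the points at resolution $\delta$. Barański et al. (2024) proved a version of the upper bound. We borrow this dimension count and the use of polynomial perturbations. Their theorems do not apply to percentiles, since only the population can be perturbed, and percentiles obey order and reflection constraints that no perturbation removes. These constraints turn out to force self-intersections, and so they give matching lower bounds.

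In this paper, we determine the number of percentiles needed for consistency, for the optimal rate, and for smoothness. The analysis also yields a guarantee for matrix completion. For almost every population, and comparable numbers of users and items, the optimal squared error on any observation pattern is of the order of the average reciprocal number of ratings per user and per item. This holds even if the pattern splits into many small markets that share no user or item.

Section 2 describes the model, and Section 3 presents two estimators. Section 4 states the results. Section 5 applies them to the *Last.fm* covariates, and Section 6 gives a summary. All proofs are in the Appendix.

## 2. Latent factors and percentiles

There are $n$ users and $m$ items, with ratings

$$r_{ui}=\theta_{ui}+\varepsilon_{ui},\qquad \theta_{ui}=p_u^Tq_i,\qquad p_u,q_i\in\mathbb R^K. \tag{1}$$

The vectors $p_u$ and $q_i$ are drawn from densities $\nu$ and $\mu$, supported on $\mathcal P$ and $\mathcal Q$. We call $(\nu,\mu)$ the *population*. Ratings are observed on a set $\Omega$ of pairs, of which $s_u$ involve user $u$ and $s_i$ involve item $i$.

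Fix levels $0<\tau_1<\dots<\tau_d<1$. Let $a$ be the number of pairs $k<l$ with $\tau_k+\tau_l=1$. The levels are *symmetric* if $\tau_k+\tau_{d+1-k}=1$ for all $k$, in which case $a=\lfloor d/2\rfloor$. The covariate $x_u\in\mathbb R^d$ has as its $k$th entry the $\lceil\tau_ks_u\rceil$th smallest rating of user $u$. It estimates the *profile* $F(p_u)$, defined for all $p\in\mathbb R^K$ by

$$F_k(p)=\text{the }\tau_k\text{-quantile of }p^Tq+\varepsilon,\qquad q\sim\mu .$$

The item covariate $x_i$ and the item profile $G(q)$ are defined in the same way. Note that $F$ depends only on $\mu$, and $G$ only on $\nu$.

For these covariates and a complete network, the population form of Assumption A of Dai et al. (2019) requires, for some $\alpha>0$,

$$|p^Tq-p'^Tq'|\le C\big(\|F(p)-F(p')\|+\|G(q)-G(q')\|\big)^\alpha \tag{2}$$

for all $p,p'\in\mathcal P$ and $q,q'\in\mathcal Q$. We call $p\ne p'$ *twins* if $F(p)=F(p')$. One pair of twins in $\mathcal P$ violates (2) for every $\alpha$. Conversely, (2) holds with $\alpha=1$ if $F$ and $G$ are bi-Lipschitz on $\mathcal P$ and $\mathcal Q$.

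Rare twins may do little harm, so we also consider an average error. Let $x$ be the percentiles of a new user $p\sim\nu$ who has rated $s$ independent items, and let $q\sim\mu$ be a further independent item. The *percentile risk* is

$$\mathcal R_s=\inf_g E\{g(x,q)-p^Tq\}^2 .$$

It is the smallest error with which the user can be served from $x$, even when the population and $q$ are known.

## 3. Methods

### 3.1. Percentile neighborhoods

Take disjoint subsets $\Omega_1,\Omega_2$ of $\Omega$. Compute the percentiles from $\Omega_1$ alone, put $x_{ui}=(x_u,x_i)$, and define

$$\bar r_{ui}=\sum_{(u',i')\in\Omega_2}\omega_{ui,u'i'}\,r_{u'i'},\qquad \omega_{ui,u'i'}\propto\exp\big(-\|x_{ui}-x_{u'i'}\|/h\big), \tag{3}$$

with weights summing to one. The estimator is $\hat\theta_{ui}=\hat p_u^T\hat q_i$, where the factors globally minimize

$$\frac1{nm}\sum_{u,i}(\bar r_{ui}-\hat p_u^T\hat q_i)^2+\lambda_1\sum_u\|\hat p_u\|^2+\lambda_2\sum_i\|\hat q_i\|^2 \tag{4}$$

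over vectors in $\mathbb R^K$, with $\lambda_1,\lambda_2>0$. This is the estimator of Dai et al. (2019) with an exponential kernel, no network, and a split sample. A singular value decomposition of $(\bar r_{ui})$ gives a global minimizer.

### 3.2. A second pass in linear time

A percentile can also be used to weight the ratings. Take a single level, compute scalar percentiles from all of $\Omega$, and let $b(x)=(1,x,\dots,x^{K-1})^T$. Define

$$\tilde p_u=\frac1{s_u}\sum_{i:(u,i)\in\Omega}r_{ui}\,b(x_i),\qquad \tilde q_i=\frac1{s_i}\sum_{u:(u,i)\in\Omega}r_{ui}\,b(x_u),\qquad \tilde\Sigma=\frac1n\sum_ub(x_u)\tilde p_u^T .$$

Empty averages and empty percentiles are set to zero. Given a bound $L\ge\max_{\mathcal P\times\mathcal Q}|p^Tq|$, let

$$\tilde\theta_{ui}=\tilde p_u^T\tilde\Sigma^{-1}\tilde q_i,\quad\text{truncated to }[-L,L], \tag{5}$$

with $\tilde\theta=0$ if $\tilde\Sigma$ is singular. Training takes $O(|\Omega|K+(n+m)K^2+K^3)$ operations.

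The idea of estimating factors by weighted averages is taken from Pesaran (2006) and Fan and Liao (2022). The role of the percentile is to supply weights that have the same meaning in every part of the observation pattern.

## 4. Theory

We measure accuracy by $\mathrm{MSE}(\hat\theta)=(nm)^{-1}\sum_{u,i}E(\hat\theta_{ui}-\theta_{ui})^2$, where the expectation is over latent vectors and errors. Positive constants $c,C$ may depend on $K$, $L$, the levels and the population, but not on $n,m,s$ or $\Omega$. Assumptions A and B are in force throughout.

**Assumption A.** The rank is $K\ge2$. Each of $\mathcal P,\mathcal Q$ is a convex body not containing the origin, or a *shell* $\{\rho_1\le\|p\|\le\rho_2\}$ with $0<\rho_1<\rho_2$. The densities are bounded above and away from zero on these sets.

**Assumption B.** The errors are standard normal, all latent vectors and errors are independent, and $\Omega$ is fixed.

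A shell describes users whose tastes point in all directions. Any other positive error variance reduces to Assumption B by rescaling. Our first result holds for every population.

**Theorem 1.**

*(a) If $d\le K$, then Lebesgue-almost every $p\in\mathbb R^K$ has a twin. Moreover, $\liminf_s\mathcal R_s>0$ whenever $\mathcal P\supset\{1\le\|p\|\le\rho^*\}$, where $\rho^*$ depends only on $\mathcal Q$, the levels and an upper bound for $\mu$.*

*(b) If $d-a\le K-1$, then every sphere centered at the origin contains twins $p$ and $-p$. In particular, for symmetric levels with $d\le2K-2$, condition (2) fails whenever $\mathcal P$ is a shell.*

*(c) For every $d$, $\mathcal R_s\ge c/s$ for large $s$.*

Positive results must exclude some populations. For example, if $\mu$ is rotation invariant, then $F(p)$ depends only on $\|p\|$. Fix arbitrary densities $\nu_0,\mu_0$ satisfying Assumption A. Let $V_D$ be the space of polynomials of degree at most $D$ with integral zero over $\mathcal Q$, and put

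$$\mathcal M_D=\big\{\mu_0+\psi:\ \psi\in V_D,\ \max_{\mathcal Q}|\psi|<\tfrac12\inf_{\mathcal Q}\mu_0\big\}.$$

Define $\mathcal N_D$ from $\nu_0$ in the same way. A statement holds *for almost every population* if, for every sufficiently large $D$, it holds for Lebesgue-almost every $(\nu,\mu)\in\mathcal N_D\times\mathcal M_D$. It thus holds after an arbitrarily small random perturbation of any given population.

**Theorem 2.** *Let $d\ge K+1$ and $\gamma=\min(d-K,2)/2$. For almost every population, the following hold.*

*(a) $\mathcal R_s\le Cs^{-\gamma}\log^3s$ for $s\ge4$.*

*(b) If $d=K+1\ge4$, the levels are symmetric and $\mathcal P$ is a shell, then $\mathcal R_s\ge cs^{-1/2}$ for large $s$.*

*(c) If $d\ge2K+1$, then $F$ and $G$ are bi-Lipschitz on $\mathcal P$ and $\mathcal Q$, and (2) holds with $\alpha=1$.*

Combining the two theorems gives the exact exponent for every number of percentiles.

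**Corollary 1.** *Let $K\ge3$, let the levels be symmetric, and let $\mathcal P=\{1\le\|p\|\le\rho\}$ with $\rho$ large enough in terms of $\mu_0$ and the levels. For almost every population,*

$$\lim_{s\to\infty}\frac{\log(1/\mathcal R_s)}{\log s}=\begin{cases}0,&d\le K,\\ 1/2,&d=K+1,\\ 1,&d\ge K+2.\end{cases}$$

The next result shows that the counts $2K-2$ in Theorem 1(b) and $2K+1$ in Theorem 2(c) cannot be improved for the profile $F$.

**Proposition 1.** *Let the levels be symmetric, let $\mu_0$ be uniform on a shell, and let $D$ be large. If $d=2K-1$, there is a shell on which $F$ is bi-Lipschitz for a nonempty open set of $\mu\in\mathcal M_D$. If $d=2K$, any given shell contains twins for a nonempty open set of $\mu\in\mathcal M_D$.*

We turn to the estimators, which know neither the population nor the item vectors.

**Assumption C.** For some $s\ge4$, every user and item has at least $s$ ratings in $\Omega_1$ and at most $s$ in $\Omega_2$, and $|\Omega_2|\ge s^{K+1}$.

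Assumption C describes a large, sparse system. For instance, such a split exists whenever $n=m\ge s^K$ and every user and item has exactly $2s$ ratings.

**Theorem 3.** *Suppose that Assumption C holds, $d\ge K+1$, $h=s^{-1/2}$ and $n\lambda_1+m\lambda_2\le1/s$. For almost every population,*

$$\mathrm{MSE}(\hat\theta)\le Cs^{-\gamma}\log^3s .$$

*If $d\ge2K+1$, the logarithmic factor can be dropped.*

The estimator (5) uses the information of which item received which rating, so Theorem 1 does not constrain it. It also needs no condition on the pattern. Let

$$\Lambda(\Omega)=\frac1n\sum_u\frac1{1+s_u}+\frac1m\sum_i\frac1{1+s_i},\qquad \kappa=\frac{\max(n,m)}{\min(n,m)} .$$

**Theorem 4.** *For every population and every $\Omega$, every estimator has MSE at least $c\Lambda(\Omega)$, even if it knows the population. For almost every population, and all $n,m,\Omega$,*

$$\mathrm{MSE}(\tilde\theta)\le C\kappa\,\Lambda(\Omega).$$

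For comparison, take $n=m$, fixed $K$, and about $s$ ratings per user and item. Under uniform sampling, methods based on common items need $s\gg\sqrt n$. The path-based neighborhoods of Borgs et al. (2017) allow $s$ to grow slowly and have an error bound of order $s^{-2/5}$. Spectral methods reach order $1/s$ (Keshavan et al., 2010).

For fixed patterns, existing guarantees require connectivity or expansion (Bhojanapalli and Jain, 2014; Chatterjee, 2020; Lee et al., 2023), or control an error weighted according to the pattern (Foucart et al., 2021). Theorem 4 gives the optimal order of the unweighted error on all patterns, including disjoint $s\times s$ blocks, for which completion of an arbitrary low-rank matrix is impossible. Iwata and Takeuchi (2015) proposed linking such blocks through a common latent distribution.

The price is that the factors are random and the population is generic. Genericity cannot be dropped. If $\nu$ and $\mu$ are even, reversing all latent vectors in one block preserves their law and the observed ratings, and it reverses every entry between that block and the others.

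## 5. The *Last.fm* covariates

The levels 5%, 25%, 50%, 75% and 95% have $d=5$ and $a=2$. Table 1 lists what they can resolve when $\mathcal P$ is a shell.

**Table 1:** *The five levels of Dai et al. (2019) under model (1). Rates hold for almost every population, up to logarithmic factors.*

| Rank | Percentile risk | User profile $F$ |
|---|---|---|
| $K=2$ | $s^{-1}$ | almost always bi-Lipschitz |
| $K=3$ | $s^{-1}$ | can be bi-Lipschitz on a thin shell |
| $K=4$ | $s^{-1/2}$ | always has opposite twins |
| $K\ge5$ | bounded away from zero on a wide shell | always has opposite twins |

At the fitted rank $K=5$, five percentiles are one too few for consistency. Six symmetric levels give consistency, seven give the optimal rate, and (2) needs at least nine.

The user network in that application does not separate twins, because its weights are $0.8$ or $0.5$ and never zero. These conclusions do not contradict the theorem of Dai et al. (2019), which takes smoothness as a hypothesis, or their empirical results, which also use tags and friendships.

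## 6. Summary

This article determines how many percentiles are needed to place a user in a latent factor model. The answer is $K+1$ for consistency, $K+2$ for the optimal rate, and $2K+1$ for smoothness in almost every population. When a percentile is used as a weight, one is enough, and connectivity of the observation pattern has no effect on the order of the error.

The lower bounds in Theorems 1 and 2 concern users who are seen only through their percentiles. The constants are not explicit, and they can be large near symmetric populations. Discrete ratings and missingness that depends on the latent vectors are not covered.

## Appendix: technical proofs

We state the lemmas for users; the item versions are identical. Let $\Phi$ and $\phi$ be the standard normal distribution function and density, and let

$$H(p,z)=\int\Phi(z-p^Tq)\mu(q)\,dq,$$

so that $H(p,F_k(p))=\tau_k$. We have $0<\partial_zH\le1$, and $\partial_zH$ is bounded below on compact sets, uniformly in $\mu$. By the implicit function theorem, $F$ is real analytic jointly in $p$ and $\mu\in\mathcal M_D$, with derivatives bounded on compact sets uniformly in $\mu$. Also $F_{k+1}-F_k\ge\tau_{k+1}-\tau_k$, and each $F_k$ is Lipschitz with constant $\max_{\mathcal Q}\|q\|$. Since the error is symmetric,

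$$F_k(-p)=-F_l(p)\qquad\text{whenever }\tau_k+\tau_l=1. \tag{6}$$

The optimal predictor in $\mathcal R_s$ is $q^TE(p\mid x)$, and $Eqq^T$ is positive definite. Hence

$$\mathcal R_s\asymp\inf_{\hat p}E\|\hat p(x)-p\|^2. \tag{7}$$

**Lemma 1.** *Let $x_u$ be computed from $s\ge1$ ratings. Conditionally on $p_u$ and at most six other latent vectors, $P(\|x_u-F(p_u)\|>y)\le Ce^{-csy^2}$ for all $y>0$.*

**Proof.** The ratings are conditionally independent, and their average distribution function is within $6/s$ of $H(p_u,\cdot)$. For $y$ below any fixed $y_0$, Hoeffding's inequality gives

$$P(|x_{u,k}-F_k(p_u)|>y)\le2\exp\{-2s(cy-6/s)_+^2\}.$$

For $y>y_0$ with $y_0$ large, this event forces at least $\min(\tau_1,1-\tau_d)s$ errors to exceed $y/2$ in absolute value. That has probability at most $2^s(2e^{-y^2/8})^{cs}$. Both bounds have the required form. □

**Lemma 2.** *Fix $C_0$ and let $s$ be large. If $p,p'\in\mathcal P$ and $\|F(p)-F(p')\|\le C_0s^{-1/2}$, then every function $\hat p$ satisfies*

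$$E_p\|\hat p(x)-p\|^2+E_{p'}\|\hat p(x)-p'\|^2\ge c\|p-p'\|^2 .$$

**Proof.** Given $p$, the joint density of the $d$ order statistics at $z$ is $\frac{s!}{(s-d)!}\prod_k\partial_zH(p,z_k)$ times a multinomial probability with $s-d$ trials and $d+1$ cells. If $\|z-F(p)\|\le(C_0+1)s^{-1/2}$, the cell probabilities are bounded below and the counts are within $O(\sqrt s)$ of their means. By Stirling's formula the multinomial probability is at least $cs^{-d/2}$, so the density is at least $cs^{d/2}$.

The same holds for $p'$. The minimum of the two densities therefore has integral at least $c$ over the ball of radius $s^{-1/2}$ around $F(p)$. Finally, $\|\hat p-p\|^2+\|\hat p-p'\|^2\ge\|p-p'\|^2/2$. □

**Proof of Theorem 1.** (a) Adding levels can only remove twins and decrease $\mathcal R_s$, so assume $d=K$. The density of $p^Tq+\varepsilon$ is at most $C/\|p\|$. Together with the Lipschitz property, this gives

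$$c\|p\|\le F_2(p)-F_1(p)\le C(1+\|p\|). \tag{8}$$

Thus $F:\mathbb R^K\to\mathbb R^K$ is proper. For a proper smooth map, the signed number of preimages is the same at all regular values (Bott and Tu, 1982, Section 4). Since $F_1<F_2$, the map is not onto, and this number is zero. Every regular value therefore has an even number of preimages.

Suppose that $\det DF$ is not identically zero. By analyticity its zero set is null. By Sard's theorem the critical values are null, and so is their preimage among the regular points. Hence almost every $p$ maps to a regular value and has a twin $p'$. Inverting $F$ near $p'$ gives a local diffeomorphism $\iota$ near $p$ with $F\circ\iota=F$ and $\iota(p)\ne p$.

If $\det DF\equiv0$, then $DF$ has constant rank below $K$ on an open set of full measure. By the rank theorem, $F$ is a projection in local coordinates there. A small translation along its fibers gives such an $\iota$ again.

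By (8), for a large constant $\rho$, every $p$ with $\rho<\|p\|<2\rho$ lies, with all its twins, in a shell $\{1<\|p\|<\rho^*\}$. Choose such a $p$ admitting a map $\iota$. Apply Lemma 2 to the pairs $(y,\iota(y))$ and integrate over $y$ in a small ball around $p$. Since $\nu$ and the Jacobian of $\iota$ are bounded below there, (7) gives $\mathcal R_s\ge c$.

(b) The map $p\mapsto F(p)-F(-p)$ is odd. By (6), its coordinates $k$ and $l$ agree when $\tau_k+\tau_l=1$, so it takes values in a space of dimension $d-a\le K-1$. By the Borsuk–Ulam theorem it vanishes somewhere on each sphere.

(c) Apply Lemma 2 to $p$ and $p+s^{-1/2}e_1$, where $e_1$ is the first coordinate vector, and integrate over a ball inside $\mathcal P$. □

For $w=(z,p)\in\mathbb R\times\mathbb R^K$, put $\Phi_w(q)=\Phi(z-p^Tq)-1/2$, so that $\Phi_{-w}=-\Phi_w$. Its derivative with respect to $w$ in the direction $v=(v_0,\bar v)$ is

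$$\partial_v\Phi_w(q)=(v_0-\bar v^Tq)\,\phi(z-p^Tq).$$

**Lemma 3.** *Let finitely many points $w_j=(z_j,p_j)$ satisfy $p_j\ne0$, and $w_j\ne\pm w_l$ for $j\ne l$. If $\sum_j(c_j\Phi_{w_j}+\partial_{v_j}\Phi_{w_j})$ is constant on an open set, then all $c_j$ and $v_j$ vanish.*

**Proof.** By analyticity the sum is constant on $\mathbb R^K$. Restrict it to a line $q=ye$, and write $b_j=p_j^Te$ and $\beta_j=\bar v_j^Te$. Choose $e$ outside finitely many hyperplanes, so that $b_j\ne0$, $(z_j,b_j)\ne\pm(z_l,b_l)$ for $j\ne l$, and $\beta_j\ne0$ whenever $\bar v_j\neq0$. Differentiation in $y$ gives

$$\sum_jP_j(y)\phi(z_j-b_jy)=0,\qquad P_j(y)=-c_jb_j-\beta_j+b_j(v_{j0}-\beta_jy)(z_j-b_jy).$$

The exponents $(z_j-b_jy)^2/2$ differ pairwise by nonconstant polynomials. If some $P_j$ were nonzero, one term would dominate all others as $y\to\infty$. So every $P_j$ is zero. Its quadratic, linear and constant coefficients give in turn $\bar v_j=0$, $v_{j0}=0$ and $c_j=0$. □

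We also use the following observation. Polynomials are dense in $L^2(\mathcal Q)$, so the orthogonal projections onto $V_D$ converge, uniformly on compact sets, to the projection onto functions of integral zero. Consequently:

> (∗) Given a compact family of tuples $(f_1,\dots,f_J)$ in $L^2(\mathcal Q)$, each linearly independent modulo constants, the maps $V_D\ni\psi\mapsto(\int f_j\psi)_j\in\mathbb R^J$ are onto for all large $D$, with singular values bounded below uniformly over the family.

Let $\Pi$ be the uniform distribution on $\mathcal N_D\times\mathcal M_D$, and fix a shell $\mathcal S$ containing $\mathcal P$ in its interior. The next lemma is the main estimate. Its last factor accounts for the reflection identity (6).

**Lemma 4.** *For any $d\ge1$ and large $D$, there is a constant $C$ such that, for all $\delta>0$ and $p,p'\in\mathcal S$ with $p'\neq\pm p$,*

$$\Pi\big(\|F(p)-F(p')\|\le\delta\big)\le C\delta^d\,\|p-p'\|^{-d}\,\|p+p'\|^{-d/2}.$$

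**Proof.** Choose positive constants $C_1,c_1,\delta_0$ such that

$$\mathcal Z=\{z\in\mathbb R^d:\ |z_k|\le C_1,\ z_{k+1}-z_k\ge c_1\}$$

contains the cube of half-side $\delta_0$ around $F(p)$ for all $p\in\mathcal S$ and all $\mu$. The claim is trivial for $\delta>\delta_0$, so let $\delta\le\delta_0$.

For $z\in\mathcal Z$, put $w_k=(z_k,p)$ and $w_k'=(z_k,p')$. Let $\tilde w_k$ be a point of $\{\pm w_1,\dots,\pm w_d\}$ nearest to $w_k'$, and define

$$\Delta_k=\|w_k'-\tilde w_k\|>0,\qquad g_k=(\Phi_{w_k'}-\Phi_{\tilde w_k})/\Delta_k .$$

*Step 1: the closure of the family $(\Phi_{w_1},\dots,\Phi_{w_d},g_1,\dots,g_d)$ satisfies the hypothesis of (∗).* From any sequence of parameters, extract a subsequence along which $(z,p,p')$ and the unit vectors $(w_k'-\tilde w_k)/\Delta_k$ converge, and the sign and index of each $\tilde w_k$ are fixed.

If $\Delta_k$ has a positive limit, then the limit of $w_k'$ differs from all $\pm w_l$, and $g_k$ contributes the new function $\Phi_{w_k'}$. If $\Delta_k\to0$, then $g_k$ converges to $\partial_v\Phi_{w_l}$ for some $l$ and some unit vector $v$. Two indices $k\ne k'$ cannot give the same $l$, because $w_k'\ne\pm w_{k'}'$ in the limit. By Lemma 3, the limiting tuple is linearly independent modulo constants.

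*Step 2: reduction to an integral.* By (∗), the $2d$ integrals $\int\Phi_{w_k}\mu$ and $\int g_k\mu$ have a joint density under $\Pi$ that is bounded uniformly in $(z,p,p')$.

Suppose that $\|F(p)-F(p')\|\le\delta$ and $\|z-F(p)\|_\infty\le\delta$. Then $|H(p,z_k)-\tau_k|\le\delta$ and $|H(p',z_k)-\tau_k|\le2\delta$. This confines $\int\Phi_{w_k}\mu$ and $\int g_k\mu$ to intervals, not depending on $\mu$, of lengths $2\delta$ and $6\delta/\Delta_k$. Integrating over $z$ and using Fubini's theorem,

$$(2\delta)^d\,\Pi\big(\|F(p)-F(p')\|\le\delta\big)\le C\delta^{2d}\int_{\mathcal Z}\prod_k\Delta_k^{-1}\,dz .$$

*Step 3: the integral.* Put $\rho=\|p+p'\|$. One of $\rho$ and $\|p-p'\|$ is at least $\|p\|\ge c$. If $\rho\ge c$, then $\Delta_k\ge c\|p-p'\|$ for every $k$, which gives the claim.

Otherwise $\|p-p'\|\ge c$. Call $k$ and $l$ partners if $|z_k+z_l|<c_1/2$. Each index has at most one partner, possibly itself. We have $\Delta_k\ge c$ if $k$ has no partner, and $\Delta_k\ge c(\rho+|z_k+z_l|)$ if its partner is $l$.

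Split $\mathcal Z$ according to the finitely many partner relations, and bound the integral on each piece by a product over bounded intervals. A pair of distinct partners contributes at most $C\int(\rho+|y|)^{-2}dy\le C\rho^{-1}$. An index that is its own partner contributes at most $C\int_{-C}^C(\rho+|y|)^{-1}dy\le C\rho^{-1/2}$. The total is at most $C\rho^{-d/2}$. □

**Proof of Theorem 2.** (a) For $j=0,2$ and $h\le1/2$, let

$$A_j^F(h)=h^{-K}\iint_{\mathcal P^2}\|p-p'\|^je^{-\|F(p)-F(p')\|/(2h)}\,dp\,dp' .$$

Define $A_j^G$ likewise, and put $\Gamma=A_2^FA_0^G+A_0^FA_2^G$. The profiles are Lipschitz, so $A_0^F,A_0^G\ge c$, and hence $A_2^F,A_2^G\le C\Gamma$.

By Lemma 4, the $\Pi$-mean of the exponential is at most $C\min\{1,h^d\|p-p'\|^{-d}\|p+p'\|^{-d/2}\}$. Treating separately the regions where $\|p+p'\|\ge c$ and where $\|p-p'\|\ge c$,

$$E_\Pi A_j^F\le Ch^{-K}\int_0^Cr^{j+K-1}\min(1,h/r)^d\,dr+Ch^{-K}\int_0^Cr^{K-1}\min(1,h/\sqrt r)^d\,dr .$$

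The first term is $O(1)$ for $j=0$ and $O(h^{2\gamma}\log(1/h))$ for $j=2$. The second is $O(h^{\min(d-K,K)}\log(1/h))$, which is $O(h^{2\gamma}\log(1/h))$ because $K\ge2$.

Under $\Pi$ the maps $F$ and $G$ are independent, so $E_\Pi\Gamma(h)\le Ch^{2\gamma}\log(1/h)$. Thus $\sum_{l\ge1}2^{2\gamma l}l^{-3}\Gamma(2^{-l})$ has finite mean. Since $h^{2K}\Gamma(h)$ is increasing, almost every population satisfies

$$\Gamma(h)\le Ch^{2\gamma}\log^3(1/h)\qquad\text{for all }h\le1/2. \tag{9}$$

Take $h=s^{-1/2}$, and let $\hat p(x)$ be the average of $p'$ over $\mathcal P$ with weights proportional to $e^{-\|x-F(p')\|/(2h)}$. Jensen's inequality and the triangle inequality give

$$\|\hat p(x)-p\|^2\le Ce^{\|x-F(p)\|/h}\,h^{-K}\int_{\mathcal P}\|p-p'\|^2e^{-\|F(p)-F(p')\|/(2h)}dp' .$$

By Lemma 1 and (7), $\mathcal R_s\le CA_2^F(h)\le C\Gamma(h)$, and (9) proves (a).

(b) Write $\mathcal P=\{\rho-2\eta\le\|p\|\le\rho+2\eta\}$. Let $\mathcal O$ be the open set of pairs of interior points with $\|p-p'\|>\eta$ and $\|p+p'\|>\eta$.

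*Step 1: $\mathcal O$ contains twins for every $\mu$.* We use a product form of the Borsuk–Ulam argument, as in Fadell and Husseini (1988). Put

$$F^{\rm ev}=(F_{d+1-k}-F_k)_{k\le a},\qquad F^{\rm od}=(F_k+F_{d+1-k})_{k\le d-a}.$$

These two maps determine $F$. By (6), the first is even and the second is odd. On the product of spheres $\|v\|=\rho$, $\|y\|=\eta$, the map $F^{\rm ev}(y+v)-F^{\rm ev}(y-v)$ is odd in both variables. The map $F^{\rm od}(y+v)-F^{\rm od}(y-v)$ is odd in $v$ and even in $y$.

Together they define a section of $(L_1\otimes L_2)^{\oplus a}\oplus L_1^{\oplus(d-a)}$ over $\mathbb{RP}^{K-1}\times\mathbb{RP}^{K-1}$, where $L_1,L_2$ are the tautological line bundles. A bundle with a nowhere vanishing section has zero top Stiefel–Whitney class (Milnor and Stasheff, 1974, Section 4). Here that class is

$$(t_1+t_2)^a\,t_1^{d-a}\in\mathbb F_2[t_1,t_2]/(t_1^K,t_2^K).$$

It contains the monomial $t_1^{d-a}t_2^a$, which is nonzero because $a\le d-a=\lceil(K+1)/2\rceil\le K-1$. So the section has a zero, and $(y+v,y-v)\in\mathcal O$ is a pair of twins.

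*Step 2: the twins form a large set.* For $z$ interior to $\mathcal Z$, $(p,p')\in\mathcal O$ and a unit vector $e$, consider the equations

$$H(p,z_k)=\tau_k,\qquad H(p',z_k)=\tau_k,\qquad\int\partial_{(0,e)}\Phi_{(z_k,p)}\,\mu=0\qquad(k\le d).$$

The first $2d$ say that $F(p)=F(p')=z$. Given these, the last $d$ say that $DF(p)e=0$. All are affine in $\mu$. By Lemma 3 and (∗), applied on the compact closure of the parameter set, their linear part is onto $\mathbb R^{3d}$ for large $D$.

The parametric transversality theorem states that a regular value of a smooth family of maps is a regular value of almost every member (Guillemin and Pollack, 1974, Chapter 2). Hence, for almost every $\mu$, the first $2d$ equations define a manifold $\mathcal T$ of triples $(z,p,p')$, of dimension $2K-d=K-1$. It is nonempty by Step 1. All $3d$ equations define a possibly empty manifold of dimension $3K-1-2d=K-3$, whose image in $\mathcal T$ is null. The same holds with $p$ and $p'$ exchanged.

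Therefore $DF(p)$ and $DF(p')$ are both injective at some point of $\mathcal T$. Tangent vectors there satisfy $\dot z=DF(p)\dot p=DF(p')\dot p'$, so both projections $\mathcal T\to\mathcal P$ are local embeddings.

*Step 3: the risk.* Let $\delta=s^{-1/2}$. By Step 2, there are at least $c\delta^{1-K}$ pairs of twins $(p_j,p_j')$, in a fixed compact subset of $\mathcal O$, such that the $p_j$ are $2\delta$-separated and so are the $p_j'$. Apply Lemma 2 to $p_j+y$ and $p_j'+y$, integrate over $\|y\|<\delta$, and sum over $j$. By (7), $\mathcal R_s\ge c\delta^{1-K}\delta^K=c\delta$.

(c) Fix $\eta>0$. Let $\mathcal B_\delta$ be the set of $(p,p')\in\mathcal S^2$ with

$$\|p-p'\|\ge\eta,\qquad\|p+p'\|\ge\delta/2,\qquad\|F(p)-F(p')\|\le C_2\delta,$$

where $C_2$ is twice a Lipschitz constant of $F$. If $\mathcal P$ contains twins at distance at least $2\eta$, then for small $\delta$ the set $\mathcal B_\delta$ contains at least half of the product of their $\delta$-balls. Its volume is then at least $c\delta^{2K}$. By Lemma 4, its expected volume is at most

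$$C\delta^d\int_{\delta/2}^Cr^{K-1-d/2}dr\le C\delta^{K+d/2}=o(\delta^{2K}).$$

By Markov's inequality, such twins exist with probability zero. Letting $\eta\to0$ along a sequence shows that $F$ is almost surely injective on $\mathcal P$.

Next, apply Lemma 4 with $p'=p+re$ and tolerance $\delta r$, and let $r\to0$. Fatou's lemma gives $\Pi(\|DF(p)e\|<\delta)\le C\delta^d$ for $p$ interior to $\mathcal S$ and unit $e$. A zero of $DF(p)e$ with $p\in\mathcal P$ would produce a set of pairs $(p,e)$, of measure at least $c\delta^{2K-1}$, on which $\|DF(p)e\|<\delta$. This also has probability zero.

So $F$ is an injective immersion on the compact set $\mathcal P$. It is then bi-Lipschitz, since a sequence with $\|F(p_j)-F(p_j')\|/\|p_j-p_j'\|\to0$ would yield, in the limit, twins or a kernel vector. The same argument applies to $G$. □

**Proof of Proposition 1.** In both cases $F^{\rm od}$ has $K$ coordinates, and $F(p)=F(-p)$ exactly when $F^{\rm od}(p)=0$. Under $\mu_0$ we have $F_k(p)=z_k(\|p\|)$ and $F^{\rm od}=0$. Here $z_1<\dots<z_K\le0$, with $z_K=0$ only for odd $d$.

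Let $q^{(j)}$ denote the coordinates of $q$, and take $\mu=\mu_0+\epsilon\sum_jq^{(j)}P_j(\|q\|^2)$ for polynomials $P_j$. Implicit differentiation and rotation invariance show that, as $\epsilon\to0$,

$$\epsilon^{-1}F^{\rm od}(p)\to-B(\|p\|)A(\|p\|)\,p,\qquad A_{kj}(\rho)=\int_{\mathcal Q}\Phi\big(z_k(\rho)-\rho q^{(1)}\big)q^{(1)}P_j(\|q\|^2)\,dq .$$

The matrix $B$ is diagonal and positive, and the convergence is in $C^1$ on every shell.

At any fixed $\rho>0$, the $P_j$ can be chosen to prescribe $A(\rho)$, and for even $d$ to prescribe $A'(\rho)$ as well. Otherwise some nontrivial combination

$$f(y)=\sum_{k\le K}\big\{c_k\Phi(z_k-\rho y)+\tilde c_k(z_k'-y)\phi(z_k-\rho y)\big\},$$

with all $\tilde c_k=0$ for odd $d$, would satisfy $\int_{\mathcal Q}f(q^{(1)})q^{(1)}P(\|q\|^2)dq=0$ for every polynomial $P$. Then $f(q^{(1)})q^{(1)}$ has mean zero on every centered sphere in $\mathcal Q$. Expanding in the radius shows that the entire function $f$ has no odd Taylor coefficients, so $f(y)-f(-y)=0$. This contradicts Lemma 3 for the points $(z_k,\pm\rho e_1)$. When $z_K=0$, the two terms with $k=K$ are first merged into $2c_K\Phi_{(0,\rho e_1)}$.

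For $d=2K-1$, choose $\rho$ with $z_1'(\rho)\ne0$, which is possible because $z_1$ is unbounded by (8), and take $A(\rho)=I$. On a thin shell around radius $\rho$, the limit of $(F_1,\epsilon^{-1}F^{\rm od})$ is an injective immersion: its first coordinate determines $\|p\|$, and the others then determine $p$.

For $d=2K$, choose $\rho$ interior to the given shell, and take $A(\rho)=\mathrm{diag}(0,1,\dots,1)$ and $A'(\rho)=I$. Then $A(\|p\|)p$ vanishes at $\rho e_1$, with invertible derivative $\mathrm{diag}(\rho,1,\dots,1)$.

Injective immersions of compact shells and nondegenerate zeros both persist under small $C^1$ perturbations. The conclusions therefore hold for a small $\epsilon\neq0$ and for all nearby $\mu$. □

**Proof of Theorem 3.** Let $N=|\Omega_2|$ and $J=Nh^{2K}$. Assumption C gives $J\ge s$ and $sh^K\le1$. Fix a target pair $e_0=(u,i)$. For $e=(u',i')$, let $y_e=(F(p_{u'}),G(q_{i'}))$, and define

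$$W_e=e^{-\|x_e-x_{e_0}\|/h},\qquad \xi_e=\frac{\|x_e-y_e\|+\|x_{e_0}-y_{e_0}\|}{h},\qquad Z_e=\|p_{u'}-p_u\|^2+\|q_{i'}-q_i\|^2 .$$

Then $W_e\le e^{\xi_e}W_e^*$, where

$$W_e^*=\exp\Big\{-\frac{\|F(p_{u'})-F(p_u)\|+\|G(q_{i'})-G(q_i)\|}{2h}\Big\}.$$

The errors on $\Omega_2$ are independent of the weights, and $W_e\le1$. Conditionally on the latent vectors and the ratings in $\Omega_1$, Jensen's inequality bounds the mean squared error of $\bar r_{ui}$ by

$$C\min\Big\{1,\ \frac{1+\sum_{e\in\Omega_2}W_eZ_e}{\sum_{e\in\Omega_2}W_e}\Big\}. \tag{10}$$

Let $\mathcal I$ consist of the pairs $(u',i')\in\Omega_2$ with $u'\ne u$, $i'\ne i$, $\|p_{u'}-p_u\|\le h$ and $\|q_{i'}-q_i\|\le h$. Given $p_u$ and $q_i$, the count $|\mathcal I|$ has mean of order $J$. Only pairs sharing a user or an item are dependent, so its variance is at most $C(J+Nsh^{3K})\le CJ$. By Chebyshev's inequality, the event $|\mathcal I|\ge cJ$ fails with probability at most $C/J$. On this event, $W_f\ge ce^{-\xi_f}$ for $f\in\mathcal I$, and the Cauchy–Schwarz inequality gives

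$$\Big(\sum_eW_e\Big)^{-1}\le CJ^{-2}\sum_{f\in\mathcal I}e^{\xi_f}.$$

By Lemma 1 and Hölder's inequality, $e^{\xi_e+\xi_f}$ has bounded mean conditionally on the latent vectors of $e_0$, $e$ and $f$. These vectors determine $W_e^*$, $Z_e$ and whether $f\in\mathcal I$. Conditionally on the latent vectors of $e_0$ and $e$ alone, the mean of $|\mathcal I|$ is at most $C(J+sh^K+1)\le CJ$. Taking expectations in (10),

$$E(\bar r_{ui}-\theta_{ui})^2\le\frac CJ\Big(1+\sum_{e\in\Omega_2}EW_e^*Z_e\Big).$$

A pair $e$ sharing neither index with $e_0$ contributes at most $Ch^{2K}\Gamma(h)$ to the sum. Each of the at most $2s$ other pairs contributes at most $Ch^K\Gamma(h)$. Hence $\mathrm{MSE}(\bar r)\le C\{1/s+\Gamma(h)\}$.

Comparing the value of (4) at its minimizer with its value at the true factors gives

$$\mathrm{MSE}(\hat\theta)\le4\,\mathrm{MSE}(\bar r)+C(n\lambda_1+m\lambda_2).$$

The first claim now follows from (9). If $d\ge2K+1$, Theorem 2(c) gives $\Gamma(h)\le Ch^2$ directly. □

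**Proof of Theorem 4.** *Lower bound.* Fix $u$, and reveal all item vectors and all data of the other users. Let $\delta=c(1+s_u)^{-1/2}$. Under $p_u=p$ and $p_u=p+\delta e_1$, the ratings of $u$ are normal vectors with identity covariance and means at bounded distance. Their densities therefore overlap in mass at least $c$. As in Lemma 2, the two mean squared errors on row $u$ sum to at least $c\delta^2m^{-1}\sum_i(e_1^Tq_i)^2$.

Integrate over $p$ in a ball inside $\mathcal P$ and over the item vectors, and average over $u$. This gives the first term of $\Lambda(\Omega)$. Exchanging users and items gives the second.

*Genericity.* Define the $K\times K$ matrices

$$M_1=\int b(F(p))\,p^T\nu(p)\,dp,\qquad M_2=\int b(G(q))\,q^T\mu(q)\,dq .$$

We claim that both are invertible for almost every population. The determinant of $M_1$ is real analytic in $(\nu,\mu)$, where $\mu\in\mathcal M_D$ and $\nu$ may range over the whole affine span of $\mathcal N_D$. It suffices to find one point where it is nonzero.

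By Lemma 4 with $d=1$, there is a $\mu$ for which $F$ is not constant. Since $F$ is analytic, there are $K$ linearly independent interior points of $\mathcal P$ with distinct values of $F$. If $\nu$ is replaced by the uniform measure on these points, $M_1$ is a product of an invertible Vandermonde matrix and another invertible matrix. Approximate this measure by a bounded density, and approximate that density in $L^2$ by $\nu_0$ plus a polynomial of integral zero. This proves the claim for $M_1$ when $D$ is large, and $M_2$ is treated in the same way.

*Upper bound.* Suppose that $s_u\ge1$, and replace each $x_i$ in $\tilde p_u$ by $G(q_i)$. Given $p_u$, the result is an average of $s_u$ independent vectors with mean $M_2p_u$ and bounded variance. By Lemma 1 and Hölder's inequality, $E\,r_{ui}^2\|b(x_i)-b(G(q_i))\|^2\le C/s_i$. Jensen's inequality then gives

$$E\|\tilde p_u-M_2p_u\|^2\le\frac C{s_u}+C\sum_{i:(u,i)\in\Omega}\frac1{s_us_i}.$$

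If $s_u=0$, the left side is at most $C$. Moreover,

$$\sum_{(u,i)\in\Omega}\frac1{s_us_i}\le\frac12\sum_{(u,i)\in\Omega}\Big(\frac1{s_u^2}+\frac1{s_i^2}\Big)\le\max(n,m)\,\Lambda(\Omega).$$

So $U^2=n^{-1}\sum_u\|\tilde p_u-M_2p_u\|^2$ has mean at most $C\kappa\Lambda(\Omega)$. The same bound holds for $m^{-1}\sum_i\|\tilde q_i-M_1q_i\|^2$ and, by Lemma 1, for $V^2=n^{-1}\sum_u\|b(x_u)-b(F(p_u))\|^2$.

The matrix $\tilde\Sigma$ is within $C(U+V+UV)$ of $n^{-1}\sum_ub(F(p_u))p_u^TM_2^T$. The latter is an average of independent bounded matrices with mean $\Sigma=M_1M_2^T$. Since $\min(1,U^2V^2)\le U^2+V^2$ and $1/n\le2\Lambda(\Omega)$,

$$E\min(1,\|\tilde\Sigma-\Sigma\|^2)\le C\kappa\Lambda(\Omega).$$

Finally, $(M_2p_u)^T\Sigma^{-1}M_1q_i=\theta_{ui}$. The expression (5) is bounded, and it is Lipschitz in a fixed neighborhood of these true values. Therefore

$$(\tilde\theta_{ui}-\theta_{ui})^2\le C\big\{\|\tilde p_u-M_2p_u\|^2+\|\tilde q_i-M_1q_i\|^2+\min(1,\|\tilde\Sigma-\Sigma\|^2)\big\}.$$

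Averaging over $(u,i)$ and taking expectations proves the theorem. □
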